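# Fast Rates for Kernel Quantile Learning at Almost Every Level

Claude

*Autonomous unpublished manuscript*

**Abstract.** Capacity-dependent rates for kernel quantile regression, with or without random features (RF), rest on a self-calibration condition on the response. Without such a condition, the minimax rate at a prescribed quantile level is $n^{-1/2}$, even for a constant predictor. We show that this obstruction affects only a small set of levels. We construct one estimator that, for every conditional law of the response, competes with a ball of the kernel space at the rate $n^{-1/(1+\gamma)}$, up to logarithms, at almost every level. Here $\gamma$ is the capacity exponent. No density, moment or well-specification assumption is made. The result follows from a high-probability oracle inequality for the *positive part* of the excess risk, so gains at some levels cannot hide losses at others. The same inequality holds for the regret on arbitrary sequences. Lower bounds show that the rate and the size of the exceptional set are sharp up to logarithms, and that no estimator with values in the kernel space has this property.

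## 1 Introduction

The accuracy of kernel ridge regression (KRR) is governed by an effective dimension, and random features retain this accuracy with a finite feature map (Rahimi and Recht, 2007; Rudi and Rosasco, 2017). For bounded responses, rates of the form "effective dimension over sample size" need no model for the data (Vovk, 2001; Azoury and Warmuth, 2001). They come from the curvature of the square loss.

The check loss has no curvature. Fast rates for kernel quantile regression (KQR) therefore take it from the distribution, by requiring the response to have enough mass near the target quantile (Steinwart and Christmann, 2011; Lian, 2022). Wang and Feng (2024) asked whether capacity-dependent rates survive for KQR with random features (KQR-RF) in the agnostic setting. Their answer allows the true quantile to lie outside the kernel space, but it still requires a source condition and a self-calibration condition. Self-calibration fails for count data and at gaps between the components of a mixture. With no such conditions, the available rate is $n^{-1/2}$ (Bach, 2017; Li et al., 2021). *Can quantile learning have capacity-dependent rates at individual levels when nothing is assumed about the response?*

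At a level fixed in advance the answer is no. This paper shows that the answer is yes at almost every level, for a single estimator that does not know which levels are the good ones.

### 1.1 Our Contributions

**Level-wise rates without distributional conditions.** Let $\Delta(\tau)$ be the excess risk over the best penalized predictor at level $\tau$, and let $d$ be the log-determinant effective dimension. Theorem 3.5 gives, with high probability,
$$\int_0^1\Delta(\tau)_+\,d\tau=\tilde O(d/n),\qquad \sup_\tau\Delta(\tau)=\tilde O\big(\sqrt{d/n}\big).$$
Thus all levels outside a set of measure $\epsilon$ have excess risk $\tilde O(d/(n\epsilon))$. Corollaries 3.6 and 3.7 give the resulting RF rates.

**Arbitrary sequences.** The same bounds hold for regret (Theorem 3.8). In fixed dimension, one forecaster has polylogarithmic regret for all weighted quantile scores with bounded weights at once.

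**Sharpness.** The trade-off $\min\{d/(n\epsilon),\sqrt{d/n}\}$ cannot be improved. KQR and KQR-RF themselves can have excess risk of order $n^{-1/2}$ on a constant fraction of the levels, already in dimension two (Theorem 3.9).

**Proof technique.** We build a dual certificate for each level sequentially. A betting step then prevents any level from accumulating regret at the expense of another.

### 1.2 Related work

**Random features and Lipschitz losses.** Della Vecchia et al. (2020, 2022) obtain the rate $n^{-1/(1+\gamma)}$ on Nyström subspaces under a Bernstein condition. Chang et al. (2026) treat RF quantile regression under conditional density assumptions. Wang (2026) studies misspecification and heavy tails for KRR with random features.

**Sequential quantile prediction.** The check loss integrated over levels is half the continuous ranked probability score (CRPS). V'yugin and Trunov (2019) prove that the CRPS is mixable. Dzhamtyrova and Kalnishkan (2019, 2020) compete with linear point forecasts in CRPS, and with linear quantile regression at one level. Berrisch and Ziel (2023) aggregate experts level by level, with fast rates under regularity conditions. Kim et al. (2026) control many proper losses at once, for finitely many levels and base forecasters.

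**Borrowed tools.** Our dual variables play the role of regression rank scores (Gutenbrunner and Jurečková, 1992). Choosing forecasts that pass prescribed tests goes back to Sandroni (2003) and Vovk et al. (2005), and we implement it as in Freund and Schapire (1999). We also use ideas from online row sampling (Cohen et al., 2016), the trace-exponential method (Ahlswede and Winter, 2002) and coin betting (Orabona and Pál, 2016). The use of a negative regret term for high-probability risk bounds follows van der Hoeven et al. (2023).

## 2 Methodology

### 2.1 Preambles

We observe $n\ge4$ independent copies $(x_t,y_t)$ of $(x,y)\sim\rho$. With $\rho_\tau(v)=v(\tau-1\{v\le0\})$, set
$$\mathcal E_\tau(f)=E[\rho_\tau(y-f(x))-\rho_\tau(y)].$$
This is finite for integrable $f$, whatever the tails of $y$, and it is minimized by a conditional $\tau$-quantile $f_\tau^*$. If $|f|\le B$, clipping $y$ to $[-B,B]$ leaves $\mathcal E_\tau(f)$ unchanged. We write $\|\cdot\|_\rho$ for the norm of $L^2(\rho_{\mathcal X})$. Constants $C,c$ are absolute unless stated otherwise.

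### 2.2 KQR with Random Features

Let $K(x,x')=\int\phi(x,\omega)\phi(x',\omega)\,d\pi(\omega)$ be a kernel with reproducing kernel Hilbert space $\mathcal H_K$. Independent draws from $\pi$ give $\phi_M(x)=M^{-1/2}(\phi(x,\omega_j))_{j\le M}$.

For a feature map $\psi$ into a separable Hilbert space, write $f_\beta=\langle\beta,\psi(\cdot)\rangle$. KQR and KQR-RF minimize the empirical check loss of $f_\beta$ plus $\lambda\|\beta\|^2$, with $\psi(x)=K(x,\cdot)$ and $\psi=\phi_M$ respectively.

### 2.3 The Level-wise Estimator

We first define a forecaster that sees a vector $\varphi_t$, predicts all quantiles, and then sees $y_t\in[-1,1]$. For $\delta\in(0,1)$, put
$$\ell=\log(12n^2/\delta),\qquad \theta=\frac1{30\ell},\qquad \eta=1000\,\ell\log n,\qquad \Lambda=100\,\eta .$$
Let $J$ be the power of two in $[n,2n)$. We make three reductions.

- By sequential Gram–Schmidt orthogonalization, $\varphi_t\in\mathbb R^n$.
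- Responses are rounded to $\mathcal Y=\{j/n:|j|\le n\}$.
- A level $\tau$ uses the prediction of the nearest multiple of $1/J$ on the side away from $1/2$. Levels $0$ and $1$ predict $-1$ and $1$.

The remaining *grid levels* are divided into bands $\nu\le\min(\tau,1-\tau)<2\nu$, for $\nu=1/J,2/J,4/J,\dots,1/2$. Each band starts with $A_0=I$. Each level starts with $H_0=I$ and $Z_0=1$. Round $t$ has four steps.

**Step 1 (widths).** In each band, compute
$$h_t=\varphi_t^\top A_{t-1}^{-1}\varphi_t,\quad w_t=\max\Big\{\sqrt{\Lambda h_t},\frac1{2J}\Big\},\quad \chi_t=\min\Big\{1,\frac{\nu^2}{4w_t^2}\Big\},$$
and set $A_t=A_{t-1}+\chi_t\varphi_t\varphi_t^\top$. The round is *idle* for the band if $w_t>\nu/2$, and *active* otherwise.

**Step 2 (working forecast).** Draw a distribution function $F_t$ with support $\mathcal Y$, common to all levels, by the rule in Lemma A.5.

**Step 3 (prediction).** At each level, compute the weighted ridge fit
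$$m_t=\varphi_t^\top H_{t-1}^{-1}\sum_{s<t}k_sy_s\varphi_s .$$
In an idle round, set $a_t=0$, with $q_t=-1$ if $\tau\le1/2$ and $q_t=1$ otherwise. In an active round, set
$$q_t=\arg\min_{q\in\mathbb R}\Big\{\int\rho_\tau(y-q)\,dF_t(y)+\frac{(q-m_t)^2}{2\theta Z_{t-1}}\Big\},\quad a_t=\frac{q_t-m_t}{\theta Z_{t-1}},\quad p_t=\tau-a_t. \tag{1}$$
An active round is *regular* if $|a_t|\le w_t$, and *exceptional* otherwise. The reported prediction $\hat q_t(\tau)$ is $q_t$ clipped to $[-1,1]$.

**Step 4 (update).** After seeing $y_t$, draw $U_t$ uniformly from $(F_t(y_t-),F_t(y_t)]$. At each level, set
$$(u_t,k_t)=\begin{cases}(0,\ \chi_t)&\text{in an idle round},\\ (\tau-\tfrac12,\ \tfrac1{2w_t})&\text{in a regular round with }|U_t-p_t|\le w_t,\\ (\tau-1\{U_t\le p_t\},\ 0)&\text{otherwise}.\end{cases}$$
Then put $H_t=H_{t-1}+k_t\varphi_t\varphi_t^\top$ and $Z_t=Z_{t-1}(1+\theta a_tu_t)$.

Given a sample, a feature map $\psi$ and $\lambda>0$, run the forecaster on $\varphi_t=\psi(x_t)/\sqrt{n\lambda}$. Let $\bar q_t(x,\tau)$ be the prediction that round $t$ would report at input $x$, averaged over the draw in Step 2. The estimator is
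$$\hat f_\tau(x)=\frac1n\sum_{t=1}^n\bar q_t(x,\tau).$$
"Clipping at $B$" means clipping $y$ to $[-B,B]$, dividing it by $B$, and multiplying the resulting estimator by $B$.

## 3 Theoretical Guarantee

We begin with the quantities in which the results are stated.

**Definition 3.1 (Level-wise error).** For measurable $g:(0,1)\to\mathbb R$, let
$$\operatorname{lev}(g)=\int_0^1g(\tau)_+\,d\tau+\sup_\tau g(\tau)_+^2 .$$

If $\operatorname{lev}(g)\le\xi$, then $g\le\sqrt\xi$ everywhere, and $g\le\xi/\epsilon$ outside a set of measure at most $\epsilon$, for every $\epsilon>0$. Moreover, $\int vg\le\xi$ for every weight $v:(0,1)\to[0,1]$. A bound on the signed integral $\int g$ implies none of these, because an agnostic excess risk can be negative.

**Definition 3.2 (Effective dimensions).** Let $L_K$ be the integral operator of $K$ on $L^2(\rho_{\mathcal X})$, and let $C_\psi=E[\psi(x)\otimes\psi(x)]$. Set
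$$\mathcal N(\lambda)=\operatorname{Tr}L_K(L_K+\lambda)^{-1},\qquad \mathcal N_\infty(\lambda)=\sup_\omega\|(L_K+\lambda)^{-1/2}\phi(\cdot,\omega)\|_\rho^2,$$
$$\mathcal G_\psi(\lambda)=\log\det(I+C_\psi/\lambda).$$

**Assumption 3.3 (Bounded features).** The function $\phi$ is measurable, $|\phi|\le\kappa$, and $\mathcal H_K$ is separable.

**Assumption 3.4 (Capacity and compatibility).** For some $0<\gamma\le\alpha\le1$ and all $\lambda>0$, we have $\mathcal N(\lambda)\le Q\lambda^{-\gamma}$ and $\mathcal N_\infty(\lambda)\le Q\lambda^{-\alpha}$.

Neither assumption involves the response. The value $\alpha=1$ is always admissible, and $\alpha=\gamma$ corresponds to leverage score sampling.

### 3.1 Existing Learning Rates for KQR-RF

Wang and Feng (2024) state the rate $n^{-2r/(2r+\gamma)}\log^2n$ at a fixed level, for $2r+\gamma\ge1$ and $M\gtrsim M_r$, where
$$M_r=n^{\frac{\alpha+(2r-1)_+(1+\gamma-\alpha)}{2r+\gamma}} .$$
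They assume $f_\tau^*=L_K^rh$ with $r\in(0,1]$, a bounded conditional density, and self-calibration. The last condition is a lower bound on the density near $f_\tau^*(x)$, uniform in $x$. Our proofs do not use their theorem.

### 3.2 Learning Rates without Self-Calibration

**Theorem 3.5 (Level-wise oracle inequality).** Suppose that $|y|\le1$ and $E\|\psi(x)\|^2<\infty$. For $\lambda>0$, define
$$\Delta(\tau)=\mathcal E_\tau(\hat f_\tau)-\inf_\beta\Big\{\mathcal E_\tau(f_\beta)+\lambda\|\beta\|^2+\frac{7\ell}n\|f_\beta\|_\infty\Big\}.$$
With probability at least $1-3\delta$,
$$\operatorname{lev}(\Delta)\le C\,\frac{\mathcal G_\psi(\lambda)+\log(e/\delta)}{n}\;\ell\log^2n .$$

The competitor is chosen separately at each level. Against bounded competitors, clipping removes the bound on $y$.

**Corollary 3.6 (Agnostic case).** Let Assumptions 3.3 and 3.4 hold, and fix $R>0$. Use $\psi=\phi_M$, $\lambda=n^{-1/(1+\gamma)}$, $\delta=1/n$ and clipping at $\kappa R$, with
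$$M\ge C'n^{\frac{2\alpha}{1+\gamma}}\log n.$$
Put $\Delta_R(\tau)=\mathcal E_\tau(\hat f_\tau)-\inf_{\|f\|_K\le R}\mathcal E_\tau(f)$. For **every** conditional law of $y$ given $x$, with probability at least $1-5/n$,
$$\operatorname{lev}(\Delta_R)\le C'n^{-\frac1{1+\gamma}}\log^3n ,$$
where $C'$ depends only on $\kappa,Q,\gamma,R$. The same bound holds with the exact kernel.

If the estimator is recomputed whenever the sample size doubles, then almost surely
$$\Delta_R(\tau)_+=O\big(n^{-\frac1{1+\gamma}}\log^5n\big)\quad\text{for Lebesgue-almost every }\tau .$$

The next result returns to the setting of Section 3.1 and removes the lower bound on the density.

**Corollary 3.7 (Source condition).** Let Assumptions 3.3 and 3.4 hold, with $r\in(0,1]$ and $r+\gamma\ge1/2$. Suppose the conditional density is at most $c_1$. Let $\mathcal T$ be a measurable set of levels at which $f_\tau^*=L_K^rh_\tau$ with $\|h_\tau\|_\rho\le R$ and $\|f_\tau^*\|_\infty\le B$.

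If $M\ge C'M_r\log n$ and $n\ge C'$, an RF estimator that does not depend on $\mathcal T$ satisfies, with probability at least $1-\delta$,
$$\operatorname{lev}\big([\mathcal E_\tau(\hat f_\tau)-\mathcal E_\tau(f_\tau^*)]1_{\mathcal T}(\tau)\big)\le C'n^{-\frac{2r}{2r+\gamma}}\log^3n .$$
Here $C'$ depends on $\delta$ and on the constants in the assumptions.

The bound on $\|f_\tau^*\|_\infty$ is automatic when $r\ge1/2$.

### 3.3 Refined Analysis: Beyond Independent Sampling

For a sequence $(\varphi_t,y_t)_{t\le n}$, let $\Gamma=1+\log\det(I+\sum_t\varphi_t\varphi_t^\top)$ and
$$\operatorname{Reg}(\tau)=\sum_{t=1}^n\rho_\tau(y_t-\hat q_t(\tau))-\min_\beta\Big\{\sum_{t=1}^n\rho_\tau(y_t-\beta^\top\varphi_t)+\|\beta\|^2\Big\}.$$

**Theorem 3.8 (Arbitrary sequences).** For every sequence with $|y_t|\le1$, with probability at least $1-\delta$ over the forecaster's draws,
$$\int_0^1\operatorname{Reg}(\tau)_+\,d\tau\le C\,\Gamma\ell\log^2n,\qquad \sup_\tau\operatorname{Reg}(\tau)\le C\sqrt{n\Gamma\ell\log n}.$$
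Given the inner products of the $\varphi_t$, the forecaster uses a number of real operations and eigendecompositions that is polynomial in $n$ and $1/\delta$.

For vectors in the unit ball of $\mathbb R^d$, we have $\Gamma\le1+d\log(1+n)$.

### 3.4 Lower Bounds

**Theorem 3.9.**

1. Let $d\le n$ and $0<\epsilon\le1/4$, and let $x$ be uniform on $d$ points. For every estimator there is a conditional law on $[-1,1]$ such that, with probability at least $1/16$,
$$\mathcal E_\tau(\hat f_\tau)-\mathcal E_\tau(f_\tau^*)\ge c\min\Big\{\frac d{n\epsilon},\sqrt{\frac dn}\Big\}$$
on a set of levels of measure at least $\epsilon/16$.
2. The powers of $n$ in Corollaries 3.6 and 3.7 are minimax optimal, already for $\alpha=\gamma$.
3. Let $K(x,x')=1+xx'$ on $\{-1,0,1\}$. For every estimator with $\hat f_\tau\in\mathcal H_K$ there is a distribution such that, with probability at least $1/4$, $\Delta_1(\tau)\ge1/(16\sqrt n)$ on a set of levels of measure at least $1/8$.

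Part 1 matches Theorem 3.5, up to logarithms, for indicator features and $\lambda=1/n$. Part 3 applies to KQR and to KQR-RF with the features $1\pm x$, for any choice of $\lambda$ and $M$.

### 3.5 Extension to Lipschitz Loss

Let $\Psi$ be convex with $\Psi'(-\infty)=-1$ and $\Psi'(+\infty)=0$, and put $\Psi_\tau(v)=\Psi(v)+\tau v$. After rescaling, every coercive convex Lipschitz loss of the residual belongs to such a family. Examples are the Huber and $\varepsilon$-insensitive losses.

**Corollary 3.10.** Corollary 3.6 holds with $\rho_\tau$ replaced by $\Psi_\tau$, when the estimator is run on $y_t-\xi_t$ for independent $\xi_t$ with distribution function $1+\Psi'_+$.

Thus local strong convexity is unnecessary for almost every linear tilt of the loss.

## 4 Comparisons to Related Work

Logarithmic factors are omitted in the table.

| Result | Condition on $y$ given $x$ | Competitor | Levels | Rate |
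|---|---|---|---|---|
| Bach (2017); Li et al. (2021) | no curvature condition | kernel space | prescribed | $n^{-1/2}$ |
| Della Vecchia et al. (2020, 2022) | Bernstein condition | kernel space | prescribed loss | $n^{-1/(1+\gamma)}$ |
| Wang and Feng (2024) | density bounded above and locally below | smooth $f_\tau^*$ | prescribed | $n^{-2r/(2r+\gamma)}$ |
| **Corollary 3.6** | **none** | kernel ball | almost all | $n^{-1/(1+\gamma)}$ |
| **Corollary 3.7** | density bounded above | smooth, bounded $f_\tau^*$ | $\mathcal T$ minus measure $\epsilon$ | $n^{-2r/(2r+\gamma)}/\epsilon$ |

**Compared to KQR-RF.** Our results concern excess risk. They give no $L^2$ bound, since without self-calibration the quantile need not be unique. The change of estimator and the exceptional levels are both forced by Theorem 3.9.

The proof has two main ideas.

**Rounding the kink is cheap on average.** We lower-bound the competitor's loss by a dual vector with entries in $[\tau-1,\tau]$. Points whose rank falls within $w_t$ of the kink receive an interior dual value, and this slack absorbs later updates. The price is $w_t$ times a local increment of the working quantile function. That function has bounded variation, so the price averages to $O(w_t^2)$ over a band. These terms sum to $\tilde O(\Gamma)$.

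**Betting removes cancellation between levels.** The regret also contains $\sum_tu_t(m_t-q_t)$, which could be of order $\sqrt n$ with either sign. Rule (1) makes this sum equal to $1-Z_n<1$ at every level. It also moves the kink from $\tau$ to $\tau-a_t$, and many levels could move onto the same jump of the quantile function. We therefore round the kink only when $|a_t|\le w_t$. The wealth $Z_t$ grows exponentially in $\sum a_t^2$, yet duality bounds it by $1+2n$. Hence the exceptional rounds have small total leverage, and their slack is not needed.

## 5 Conclusion

Capacity-dependent quantile learning is possible at almost every level with no assumption on the response. The result is statistical. The estimator runs in polynomial time but is not practical, its quantile curves may cross, and we report no experiments. A scalable non-crossing version and the exact logarithmic factors remain open.

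## A Proofs of the Learning Rates

### A.1 Basic Quantities

Fix a grid level $\tau$ in band $\nu$. Given the past, $\varphi_t$ and $F_t=F$, everything in round $t$ is a function of $U_t$, because $y_t=F^{-1}(U_t)$. We write $\mathbb E_F$ for the integral over $U_t\in(0,1]$. This notation assumes nothing about the data. Set $F^{-1}(0)=-1$.

Let $g_t=H_{t-1}^{-1}\varphi_t$ in active rounds and $g_t=0$ in idle rounds. Define
$$z_t=\sum_{j\le t}u_jg_j,\qquad d_{st}=\frac{\varphi_s^\top g_t}{w_s},\qquad S_t=\sum_{j\le t}a_j^2,\qquad \sigma_t=1+\sum_{j\le t,\ j\text{ active}}h_j,$$
$$c_t=\rho_\tau(y_t-q_t)-u_t(y_t-q_t),\qquad \bar c_t=\mathbb E_{F_t}c_t .$$

**Lemma A.1.** Write $\tilde w_t=\min(w_t,\nu/2)$.

1. We have $|a_t|\le1$, $Z_t>0$ and $\mathbb E_Fu_t=a_t$. In regular rounds, $\mathbb E_Fk_t=1$. For all real $d$,
$$\mathbb E_Fe^{du_t}\le e^{da_t+d^2/8}. \tag{2}$$
2. We have $0\le c_t\le1$, $\bar c_t\le8\tilde w_t$, and $J^{-1}\sum_{\tau\in\text{band}}\bar c_t\le32\tilde w_t^2$.
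3. We have $\sum_t\tilde w_t^2\le2\Lambda\Gamma$ and $\sigma_n\le\min(2\Gamma,n+1)$.

*Proof.* (1) Idle rounds are trivial. In active rounds, optimality in (1) gives $F(q_t-)\le p_t\le F(q_t)$. Hence $|a_t|\le1$ and $Z_t>0$. In a regular round,
$$[p_t-w_t,p_t+w_t]\subset[\tau-2w_t,\tau+2w_t]\subset[0,1].$$
This gives both means. Since $u_t\in[\tau-1,\tau]$, inequality (2) is Hoeffding's lemma.

(2) In an idle round, $0\le c_t\le2\min(\tau,1-\tau)\le\min(1,4\nu)$. The band has at most $2\nu J$ levels, so all three claims follow.

In an active round, $U_t\le p_t$ implies $y_t\le q_t$, and $U_t>p_t$ implies $y_t\ge q_t$. Thus $c_t=0$ unless $k_t>0$, in which case $c_t=|y_t-q_t|/2$. This is at most $1$, because $0<p_t<1$ forces $|q_t|\le1$. In a regular round,
$$\bar c_t=\frac12\int_{p_t}^{p_t+w_t}\!\!F^{-1}-\frac12\int_{p_t-w_t}^{p_t}\!\!F^{-1}\le\frac{w_t}2\big[F^{-1}(\tau+2w_t)-F^{-1}(\tau-2w_t)\big]\le w_t .$$
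As $\tau$ ranges over the band, the intervals $[\tau-2w_t,\tau+2w_t]$ cover each point at most $4w_tJ+1\le6w_tJ$ times. The total variation of $F^{-1}$ is at most $2$. Hence the sum over the band is at most $6w_t^2J$.

(3) Since $\chi_th_t\le1$,
$$\sum_t\chi_th_t\le2\sum_t\log(1+\chi_th_t)=2\log\det A_n\le2(\Gamma-1).$$
Now use $\tilde w_t^2=\chi_tw_t^2\le\Lambda\chi_th_t+(2J)^{-2}$, and $\chi_t=1$ in active rounds. ∎

### A.2 Error Decomposition

For $s\le t$, define the revised dual variable
$$u_{s,t}=u_s-k_s\varphi_s^\top(z_t-z_s).$$

**Lemma A.2.** For every $\beta$, with $e_s=y_s-\beta^\top\varphi_s$,
$$\sum_{s\le t}\rho_\tau(y_s-q_s)-\sum_{s\le t}u_{s,t}e_s=\underbrace{\sum_{s\le t}c_s}_{\text{rounding cost}}+\underbrace{1-Z_t}_{\text{betting loss}}+\underbrace{\beta^\top z_t}_{\text{dual residual}} .$$

*Proof.* We have $z_t-z_{t-1}=u_tH_{t-1}^{-1}\varphi_t$ in every round. So round $t$ increases $\sum_su_{s,t}\varphi_s$ by
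$$u_t\varphi_t-u_t(H_{t-1}-I)H_{t-1}^{-1}\varphi_t=z_t-z_{t-1},$$
and it increases $\sum_su_{s,t}y_s$ by $u_t(y_t-m_t)$. Therefore
$$\sum_{s\le t}u_{s,t}e_s=\sum_{s\le t}u_s(y_s-m_s)-\beta^\top z_t.$$
Finally, $\rho_\tau(y_s-q_s)-u_s(y_s-m_s)=c_s-u_s(q_s-m_s)=c_s-(Z_s-Z_{s-1})$. ∎

### A.3 Tests and the Working Forecast

Let $E_t=\frac12I-A_t^{-1/2}H_tA_t^{-1/2}$. At each grid level, define the following tests, where empty sums are zero:
$$\begin{aligned}
T^1_{s,t}&=\exp\sum_{s<j\le t}\big(a_j^2/2-a_ju_j\big),&&0\le s<n,\\
T^2_t&=e^{-S_t}\operatorname{Tr}e^{\Lambda E_t},\\
T^{3,\pm}_{s,t}&=\exp\sum_{s<j\le t}\big(\pm\eta u_jd_{sj}+(1-3k_j)\eta^2d_{sj}^2-a_j^2\big),&&1\le s\le n,\\
T^4_t&=\sigma_t^{-1}\exp\big(\|z_t\|^2/(8\sigma_t)-S_t\big),\\
T^5_t&=\exp\sum_{j\le t}(c_j-2\bar c_j).
\end{aligned}$$
One further test $T^6_t$ is defined like $T^5_t$, with $c_j$ and $\bar c_j$ replaced by $J^{-1}\sum_\tau c_j$ and $J^{-1}\sum_\tau\bar c_j$.

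Let $\Pi_t$ be the sum of all tests at all levels. Then $\Pi_0\le(J-1)(4n+2)+1\le10n^2$. Call time $t$ *good* if $\Pi_j\le e^\ell$ for all $j\le t$.

**Lemma A.3.** If $t$ is good, then the following hold at every grid level and for all $s\le t$.

- (a) $Z_s\le Z_t\exp\{\theta\ell-\theta(S_t-S_s)/4\}$ and $\ell+S_t\le\eta/4$.
- (b) $H_t\succeq A_t/4$.
- (c) $|\varphi_s^\top(z_t-z_s)|\le w_s/2$ and $\sum_{s<j\le t}d_{sj}^2\le1/(2\eta)$.
- (d) $u_{s,t}\pm k_sw_s/2\in[\tau-1,\tau]$ and $Z_t\le1+2t$.

*Proof.* We use induction on $t$. The case $t=0$ is immediate.

(a) Test $T^1$ gives $\sum_{s<j\le t}a_ju_j\ge(S_t-S_s)/2-\ell$. Since $\log(1+v)\ge v-v^2$ for $v\ge-1/2$, and $\theta\le1/4$,
$$\log(Z_t/Z_s)\ge\theta(S_t-S_s)/4-\theta\ell .$$
By induction, $Z_t\le2Z_{t-1}\le4n\le n^2$. Taking $s=0$ gives $S_t\le240\,\ell\log n+4\ell$, so $\ell+S_t\le\eta/4$.

(b) Test $T^2$ gives $\Lambda\lambda_{\max}(E_t)\le\ell+S_t\le\Lambda/4$.

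(c) In an active round $j\le t$, part (b) at time $j-1$ gives $k_j\varphi_j^\top H_{j-1}^{-1}\varphi_j\le2h_j/w_j\le1$. By the Sherman–Morrison formula,
$$k_jd_{sj}^2\le2\,\varphi_s^\top(H_{j-1}^{-1}-H_j^{-1})\varphi_s/w_s^2 .$$
This also holds in idle rounds, where $d_{sj}=0$. Summing gives $\sum_{s<j\le t}k_jd_{sj}^2\le8h_s/w_s^2\le8/\Lambda$. The tests $T^{3,\pm}$ now yield
$$\eta\,\frac{|\varphi_s^\top(z_t-z_s)|}{w_s}+\eta^2\sum_{s<j\le t}d_{sj}^2\le\ell+S_t+\frac{24\eta^2}\Lambda\le\frac\eta2 .$$

(d) By (c), $|u_{s,t}-u_s|\le k_sw_s/2$. It therefore suffices that $u_s\pm k_sw_s\in[\tau-1,\tau]$. This is clear if $k_s=0$. If $s$ is active and $k_s>0$, then $u_s=\tau-1/2$ and $k_sw_s=1/2$. If $s$ is idle, then $u_s=0$ and $k_sw_s\le\nu/2$. Finally, Lemma A.2 with $\beta=0$ gives $Z_t\le1+\sum_sc_s+\sum_s|u_{s,t}|\le1+2t$. ∎

**Lemma A.4.** If $t-1$ is good, then for every $\varphi_t$ and every $F$,
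$$\mathbb E_F\Pi_t\le\Pi_{t-1}+J-1,\qquad \Pi_t\le6e^\ell .$$

*Proof.* We drop the index $t$ from quantities of the current round. We show that each test has $\mathbb E_F$-mean at most its previous value, and is pointwise at most five times that value. For $T^2$, both bounds carry an additional $+1$. We use $e^{-v}\le1-v/2$ on $[0,1]$.

*Test $T^1$.* The ratio of successive values is at most $e^{3/2}<5$. By (2), its mean is at most $e^{-3a^2/8}$.

*Test $T^2$.* Put $v=A_{t-1}^{-1/2}\varphi$, $\zeta=\chi/2-k$ and $P=A_{t-1}^{1/2}A_t^{-1/2}$. Then $\|v\|^2=h$ and
$$E_t=P^\top(E_{t-1}+\zeta vv^\top)P .$$
The matrix $P$ is a contraction, and $I-P^\top P$ has rank at most one. Lemma C.1 and the Golden–Thompson inequality $\operatorname{Tr}e^{X+Y}\le\operatorname{Tr}(e^Xe^Y)$ give
$$\operatorname{Tr}e^{\Lambda E_t}\le\operatorname{Tr}e^{\Lambda E_{t-1}}+(e^{\Lambda h\zeta}-1)\,\varrho+1 .$$
Here $\varrho=v^\top e^{\Lambda E_{t-1}}v/h$, or $\varrho=0$ if $h=0$. It does not depend on $U$ and lies in $[0,\operatorname{Tr}e^{\Lambda E_{t-1}}]$. There are three cases.

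- In an idle round, $\zeta\le0$.
- In a regular round, $\Lambda hk\le w/2\le1$. Hence $\mathbb E_Fe^{\Lambda h\zeta}\le e^{\Lambda h/2}(1-\Lambda h/2)\le1$.
- In an exceptional round, $\Lambda h\zeta\le w^2/2\le a^2$, which the factor $e^{-S_t}$ absorbs.

In every case $\Lambda h\zeta\le1$, which gives the pointwise bound.

*Tests $T^{3,\pm}$.* These change only in active rounds $t>s$. Put $d=\pm\eta d_{st}$. Lemma A.3(b) and the Cauchy–Schwarz inequality give
$$|d|\le4\eta\sqrt{h_sh}/w_s\le4\eta w/\Lambda=w/25 .$$
The ratio is $\exp(ud+d^2-3kd^2-a^2)\le e$. In a regular round $6kd^2\le1$, so the mean of the ratio is at most
$$e^{d^2-a^2}\big(\mathbb E_Fe^{2ud}\big)^{1/2}\big(\mathbb E_Fe^{-6kd^2}\big)^{1/2}\le e^{d^2-a^2+ad+d^2/4-3d^2/2}=e^{-(a-d/2)^2}.$$
In an exceptional round, $k=0$ and $|d|\le|a|/25$. The mean is then at most $\exp(ad+9d^2/8-a^2)\le1$.

*Test $T^4$.* This changes only in active rounds. There $\|g\|^2\le\varphi^\top H_{t-1}^{-1}\varphi\le4h$. Put $d=z_{t-1}^\top g/(4\sigma_t)$, so that $d^2\le h\|z_{t-1}\|^2/(4\sigma_t^2)$. Then
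$$\frac{\|z_t\|^2}{8\sigma_t}-\frac{\|z_{t-1}\|^2}{8\sigma_{t-1}}\le-\frac{h\|z_{t-1}\|^2}{8\sigma_{t-1}\sigma_t}+ud+\frac h{2\sigma_t}\le-\frac{d^2}2+ud+\log\frac{\sigma_t}{\sigma_{t-1}} .$$
The ratio is at most $\exp(ud-d^2/2-a^2)\le e^{1/2}$. By (2), its mean is at most $\exp(ad-3d^2/8-a^2)\le1$.

*Tests $T^5$ and $T^6$.* Use $e^c\le1+2c$ on $[0,1]$. ∎

**Lemma A.5 (Choice of $F_t$).** There is a randomized rule for Step 2, computable in time polynomial in $n$ and $1/\delta$, such that for every data sequence, time $n$ is good with probability at least $1-\delta$.

*Proof.* If $t-1$ is not good, the forecaster stops, freezes $\Pi$, and sets all later $q_t$ to $0$.

Otherwise, for $F$ with support $\mathcal Y$, let $\Phi(F,y)$ be the average of $\Pi_t$ over $U_t\in(F(y-),F(y)]$. This is a finite sum, since $\Pi_t$ is a step function of $U_t$ with $O(n)$ steps. By Lemma A.4,
$$0\le\Phi\le G:=6e^\ell,\qquad \int\Phi(F,y)\,dF(y)\le\Pi_{t-1}+J-1 .$$
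Run exponential weights on $\mathcal Y$ for $N=\lceil G^2\log|\mathcal Y|\rceil$ iterations. At iteration $i$, with current distribution $F^i$, use the gain vector $\Phi(F^i,\cdot)$. Every $F^i$ has full support. For gains in $[0,G]$, exponential weights has regret at most $G\sqrt{N\log|\mathcal Y|/2}$ (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2), and this is at most $N$. Hence
$$\max_{y\in\mathcal Y}\frac1N\sum_{i=1}^N\Phi(F^i,y)\le\Pi_{t-1}+J .$$
Draw $F_t$ uniformly from $F^1,\dots,F^N$. Whatever the data, $\Pi_t+J(n-t)$ is then a nonnegative supermartingale in the forecaster's draws. It starts at no more than $12n^2=\delta e^\ell$, so Ville's maximal inequality gives the claim. ∎

### A.4 Error Bounds

Write $\mathcal C(\tau)=\sum_{t\le n}c_t$. For a competitor $\beta$, put
$$D_t=\min\{2,\ \rho_\tau(y_t-q_t)-\rho_\tau(e_t)\}.$$
Clipping $q_t$ can only lower its loss, and it makes that loss at most $2$. Therefore
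$$\rho_\tau(y_t-\hat q_t)-\rho_\tau(e_t)\le D_t. \tag{3}$$

**Proposition A.6.** Suppose time $n$ is good. Then
$$\frac1J\sum_\tau\mathcal C(\tau)\le C\Lambda\Gamma\log n,\qquad \max_\tau\mathcal C(\tau)\le C\sqrt{n\Lambda\Gamma}+\ell . \tag{4}$$
For every grid level and every $\beta$, with $b=1+\max_t|\beta^\top\varphi_t|$,
$$\sum_tD_t\le\mathcal C(\tau)+\|\beta\|^2+C\Lambda\Gamma, \tag{5}$$
$$\sum_tD_t+3\Big(\ell\sum_tD_t^2\Big)^{1/2}\le2\,\mathcal C(\tau)+\|\beta\|^2+7\ell b+C\Lambda\Gamma . \tag{6}$$

*Proof.* Tests $T^5$ and $T^6$ bound the realized costs by $\ell$ plus twice the corresponding sums of $\bar c_t$. There are $\log_2J$ bands, and $\sum_t\tilde w_t\le\sqrt{2n\Lambda\Gamma}$. So (4) follows from Lemma A.1.

Put
$$W=\sum_sk_sw_s|e_s|,\qquad Y=\sum_{s\text{ idle}}\rho_\tau(e_s).$$
Since $\rho_\tau(e)=\max_{u\in[\tau-1,\tau]}ue$, Lemma A.3(d) gives
$$u_{s,n}e_s+\tfrac12k_sw_s|e_s|\le\rho_\tau(e_s).$$
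For idle $s$, the left side is even at most $k_sw_s|e_s|\le\nu|e_s|/2\le\rho_\tau(e_s)/2$. Lemma A.2 therefore gives
$$\sum_tD_t\le\mathcal C(\tau)+1+\beta^\top z_n-Z_n-W/2-Y/2 . \tag{7}$$
Test $T^4$ gives $\|z_n\|^2\le8\sigma_n(2\ell+S_n)\le8\eta\Gamma$. Together with (7), this proves (5).

For (6), we show that the negative terms in (7) absorb the square root. In active rounds, $|D_t|\le|q_t-m_t|+|m_t-\beta^\top\varphi_t|$. By Lemma A.3(a),
$$\sum_{t\text{ active}}(q_t-m_t)^2=\theta^2\sum_ta_t^2Z_{t-1}^2\le\theta^2e^{2\theta\ell}Z_n^2\int_0^{S_n}e^{-\theta(S_n-v)/2}dv\le3\theta Z_n^2 .$$
Next, in active rounds,
$$m_t-\beta^\top\varphi_t=\sum_{s<t}k_sw_se_s\,d_{st}-\beta^\top g_t .$$
Minkowski's inequality, Lemma A.3(c) and $\sum_t\|g_t\|^2\le4\sigma_n\le8\Gamma$ give
$$\Big(\sum_{t\text{ active}}(m_t-\beta^\top\varphi_t)^2\Big)^{1/2}\le\frac W{\sqrt{2\eta}}+\|\beta\|\sqrt{8\Gamma}.$$
In idle rounds, $|D_t|\le c_t+\rho_\tau(e_t)$, with $c_t\le1$ and $\rho_\tau(e_t)\le b$. Combining these bounds,
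$$\begin{aligned}3\Big(\ell\sum_tD_t^2\Big)^{1/2}&\le3\sqrt\ell\Big(\sqrt{3\theta}\,Z_n+\frac W{\sqrt{2\eta}}+\|\beta\|\sqrt{8\Gamma}+\sqrt{\mathcal C(\tau)}+\sqrt{bY}\Big)\\&\le Z_n+\frac W2+\|\beta\|\sqrt{72\ell\Gamma}+\mathcal C(\tau)+\frac Y2+7\ell b .\end{aligned}$$
Add (7) and use $\|\beta\|(\|z_n\|+\sqrt{72\ell\Gamma})\le\|\beta\|^2+C\Lambda\Gamma$. ∎

### A.5 Proofs of Theorems 3.5 and 3.8

**The reductions.** Rounding the response changes each loss by at most $1/n$. Let $\tau'$ be the multiple of $1/J$ used for $\tau$. Then $\rho_\tau\ge(1-2/J)\rho_{\tau'}$, and the forecaster's losses at $\tau$ and $\tau'$ differ by at most $2/J$. The best penalized average loss is at most $1$, as $\beta=0$ shows. Levels $0$ and $1$ incur no loss.

The reductions therefore cost $O(1)$ in regret and $O(1/n)$ in risk. It suffices to treat grid levels and rounded responses. Proposition A.6 applies to competitors in the original Hilbert space by projecting them onto the span of the $\varphi_t$.

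**Proof of Theorem 3.8.** Combine Lemma A.5 with (3), (4) and (5). For the supremum, also use $\operatorname{Reg}(\tau)\le2n$ and $\min(n,\Lambda\Gamma)\le\sqrt{n\Lambda\Gamma}$. ∎

**Proof of Theorem 3.5.** At each grid level, fix a nonrandom $\beta$ that attains the infimum in $\Delta(\tau)$ to within $1/n$. Comparison with $\beta=0$ shows that $\|f_\beta\|_\infty\le n$. Define $D_t$ using the competitor $\sqrt{n\lambda}\,\beta$, and let $V=\sum_tD_t^2$. Then $V\le n(n+1)^2\le e^{2\ell}$.

Let $E_{t-1}$ denote the true conditional expectation given the data and draws of earlier rounds. By (3) and convexity,
$$n\big[\mathcal E_\tau(\hat f_\tau)-\mathcal E_\tau(f_\beta)\big]\le\sum_tE_{t-1}D_t . \tag{8}$$
We have $D_t\le2$, and $e^{v-v^2}\le1+v$ for $v\ge-1/2$. So for $0<s\le1/4$, the process
$$\exp\sum_{j\le t}\big(sE_{j-1}D_j-sD_j-s^2D_j^2\big)$$
is a supermartingale. Take a union bound over the grid levels and over the at most $2\ell$ powers of two $s\in[e^{-\ell},1/4]$. With probability at least $1-2J\ell e^{-2\ell}\ge1-\delta$, all of them satisfy
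$$\sum_tE_{t-1}D_t\le\sum_tD_t+sV+2\ell/s .$$
If $V\le16\ell$, choose $s=1/4$. Otherwise choose the least power of two that is at least $\sqrt{\ell/V}$. In both cases $sV+2\ell/s\le3\sqrt{\ell V}+12\ell$. If time $n$ is also good, (6) and (8) give
$$n\Delta(\tau)\le2\,\mathcal C(\tau)+C\Lambda\Gamma$$
at every grid level.

By Lemma C.2 and Markov's inequality, $\Gamma\le\mathcal G_\psi(\lambda)+\log(e/\delta)$ with probability at least $1-\delta$. The theorem now follows from Lemma A.5, (4) and $\Delta\le2$. ∎

### A.6 Proofs of Corollaries 3.6, 3.7 and 3.10

In this subsection, implicit constants may depend on the parameters listed in the corollaries. Let $S_M\beta=\beta^\top\phi_M$, $L_M=S_MS_M^*$ and $C_M=S_M^*S_M$. We have
$$\log\det(I+L_K/\lambda)=\int_\lambda^\infty\mathcal N(s)\frac{ds}s\le\frac Q\gamma\lambda^{-\gamma}.$$
The operators $L_M$ and $C_M$ have the same nonzero eigenvalues. Lemma C.2 therefore gives, with probability at least $1-\delta$,
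$$\mathcal G_{\phi_M}(\lambda)\le Q\lambda^{-\gamma}/\gamma+\log(1/\delta). \tag{9}$$
For $f\in L^2(\rho_{\mathcal X})$ and $\mu>0$, let $\beta_f=S_M^*(L_M+\mu)^{-1}f$. On the event $L_K+\mu\preceq2(L_M+\mu)$,
$$\|f-S_M\beta_f\|_\rho^2+\mu\|\beta_f\|^2=\mu\langle f,(L_M+\mu)^{-1}f\rangle_\rho\le2\mu\langle f,(L_K+\mu)^{-1}f\rangle_\rho . \tag{10}$$

**Proof of Corollary 3.6.** The estimator and all competitors are bounded by $\kappa R$, so we may replace $y$ by its clipped value. Take $\mu=\lambda^2$. By Lemma C.3, (10) holds for all $f$ with probability at least $1-1/n$.

If $\|f\|_K\le R$, the right side of (10) is at most $2\mu R^2$. Hence $\|\beta_f\|\le\sqrt2R$ and $\|S_M\beta_f\|_\infty\le\sqrt2\kappa R$. By the Lipschitz property,
$$\mathcal E_\tau(S_M\beta_f)-\mathcal E_\tau(f)\le\sqrt2R\lambda .$$
Now apply Theorem 3.5 and (9). With the exact kernel, no approximation is needed.

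For the last claim, take $n=2^j$. By the Borel–Cantelli lemma, the bound almost surely holds for all large $j$. For such $j$, the levels with $\Delta_R(\tau)>n^{-1/(1+\gamma)}\log^5n$ have measure $O(j^{-2})$. A second application of the lemma, with respect to Lebesgue measure, finishes the proof. ∎

**Proof of Corollary 3.7.** Take $\lambda=\mu=n^{-1/(2r+\gamma)}$ and clip at $2B$. We use each probabilistic bound below with $\delta/10$ in place of $\delta$. Let $\tau\in\mathcal T$ and $f=f_\tau^*$.

The conditional distribution function $\bar F$ of the clipped response satisfies
$$|\bar F(v\mid x)-\tau|\le\max(c_1,1/B)\,|v-f(x)| .$$
Integrating shows that, for the clipped response, any function $f'$ has excess risk $O(\|f'-f\|_\rho^2)$. The risks of $f$ and $\hat f_\tau$ are unchanged by clipping.

By Lemma C.3 and (10), $\|S_M\beta_f\|_\infty\le\kappa\|\beta_f\|\lesssim\max(1,\lambda^{r-1/2})\le\lambda^{-\gamma}$. Since $\lambda^{-\gamma}/n=\lambda^{2r}$, the sup-norm term in Theorem 3.5 is $O(\lambda^{2r}\log n)$.

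*Case $r\le1/2$.* The right side of (10) is at most $2R^2\lambda^{2r}$. Apply Theorem 3.5 with $\psi=\phi_M$, and use (9).

*Case $r>1/2$.* The approximation step follows Rudi and Rosasco (2017). We claim that
$$\|(L_M+\lambda)^{-1}L_K^r\|\lesssim\lambda^{r-1}. \tag{11}$$
This is trivial if $\lambda>\|L_K\|$. Otherwise, let $X=(L_K+\lambda)^{-1/2}(L_K-L_M)$. Independence gives $E\|X\|_{HS}^2\le\kappa^2\mathcal N(\lambda)/M$, and Lemma C.3 gives $\|X(L_K+\lambda)^{-1/2}\|^2\lesssim\lambda^{-\alpha}\log n/M$. By Markov's inequality and Lemma C.4,
$$\|X(L_K+\lambda)^{r-1}\|^2\lesssim\lambda^{-\gamma(2r-1)-\alpha(2-2r)}\frac{\log n}M\lesssim\lambda^{2r-1}.$$
Claim (11) follows from $\|(L_M+\lambda)^{-1}(L_K+\lambda)^{1/2}\|\le\sqrt{2/\lambda}$ and the identity
$$(L_M+\lambda)^{-1}=(L_K+\lambda)^{-1}+(L_M+\lambda)^{-1}(L_K+\lambda)^{1/2}X(L_K+\lambda)^{-1}.$$
With $v=(L_M+\lambda)^{-1}f$, we obtain $\|f-S_M\beta_f\|_\rho=\lambda\|v\|_\rho\lesssim\lambda^r$.

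Let $\hat C$ be the empirical second moment of $\phi_M$ on half of the sample, and put $P=I+\hat C/\lambda$. Run the estimator on the other half with $\psi=P^{1/2}\phi_M$. As $2r+\gamma>1$, Lemma C.3 gives $C_M+\lambda\preceq2(\hat C+\lambda)$ for large $n$. In the new features, $S_M\beta_f$ has coefficient $P^{-1/2}\beta_f$, and
$$\lambda\|P^{-1/2}\beta_f\|^2=\lambda^2\langle v,S_M(\hat C+\lambda)^{-1}S_M^*v\rangle_\rho\le2\lambda^2\|v\|_\rho^2\lesssim\lambda^{2r}.$$
Finally, $I+C_\psi/\lambda\preceq P^{1/2}(I+C_M/\lambda)P^{1/2}$. By Lemma C.2 and (9),
$$\mathcal G_\psi(\lambda)\le\log\det P+\mathcal G_{\phi_M}(\lambda)\lesssim\lambda^{-\gamma}.$$
None of these events depends on $\tau$, so Theorem 3.5 completes the proof. ∎

**Proof of Corollary 3.10.** The right derivative of $\Psi_\tau$ at $v$ is $\tau-P(\xi>v)$. Hence
$$\Psi_\tau(v)-\Psi_\tau(v')=E[\rho_\tau(v-\xi)-\rho_\tau(v'-\xi)].$$
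Differences of $\Psi_\tau$-risks for $y$ are therefore differences of check risks for $y-\xi$. Apply Corollary 3.6 to that response. ∎

## B Proof of the Lower Bounds

For $p\ge1/4$ and $0<\zeta\le1/8$, exchanging two masses $p+\zeta$ and $p-\zeta$ gives Kullback–Leibler divergence
$$2\zeta\log\frac{p+\zeta}{p-\zeta}\le32\zeta^2. \tag{12}$$

**Part 1.** Put $\zeta=\frac18\sqrt{d/n}$ and $\epsilon'=\max(\epsilon,2\zeta)\le1/4$. For $s\in\{\pm1\}^d$, let $y$ given $x=i$ be uniform on each of $[-1,-\frac12]$, $[-\frac12,\frac12]$ and $[\frac12,1]$, with respective masses
$$\tfrac12-\epsilon'+s_i\zeta,\qquad 2\epsilon',\qquad \tfrac12-\epsilon'-s_i\zeta .$$
Consider the window $|\tau-\frac12|\le\epsilon'/2$, and let $v_\tau=(\tau-\frac12)/(2\epsilon')$. Then
$$f_\tau^*(i)=v_\tau-\frac{s_i\zeta}{2\epsilon'}\in[-\tfrac12,\tfrac12].$$
Guess $s_i=1$ exactly when $\hat f_\tau(i)\le v_\tau$. By convexity, a wrong guess has conditional excess risk at least that of $v_\tau$, which equals $\zeta^2/(4\epsilon')$.

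By (12), sample laws that differ in one sign have divergence at most $32n\zeta^2/d=1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. Under the uniform prior on $s$, each guess is therefore wrong with probability at least $1/4$.

Call a level *bad* if at least $d/8$ of its guesses are wrong. Each level in the window is bad with probability at least $1/8$. So for some $s$, with probability at least $1/16$, the bad levels have measure at least $\epsilon'/16$. A bad level has excess risk at least
$$\frac{\zeta^2}{32\epsilon'}\ge c\min\Big\{\frac d{n\epsilon},\sqrt{\frac dn}\Big\}.$$

**Part 2.** Use Part 1 with $\epsilon=1/4$ and $d=\lfloor n^{\gamma/(2r+\gamma)}\rfloor$. Take the features
$$\phi(i,\omega)=\omega_0+d^{(1-1/\gamma)/2}\omega_i,$$
with independent uniform signs $\omega_0,\dots,\omega_d$. Then $|\phi|\le2$ and $L_K=1\otimes1+d^{-1/\gamma}I$. The inequality $\mu/(\mu+\lambda)\le(\mu/\lambda)^\gamma$ gives $\mathcal N(\lambda)\le\mathcal N_\infty(\lambda)\le4\lambda^{-\gamma}$.

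The conditional density is at most $2$. For $\tau\in[3/8,5/8]$,
$$\|L_K^{-r}f_\tau^*\|_\rho\le\tfrac14+2\zeta d^{r/\gamma}\le\tfrac12 .$$
So the assumptions of Corollary 3.7 hold with fixed constants. With probability at least $1/16$, the excess risk is at least $cn^{-2r/(2r+\gamma)}$ on a set of measure $1/64$. For $r=1/2$, the targets lie in the unit ball of $\mathcal H_K$, which covers Corollary 3.6.

**Part 3.** Let $\zeta=1/(8\sqrt n)$. For $s=\pm1$, let $y=|x|$, where $x$ equals $0$, $s$ and $-s$ with probabilities $\frac12$, $\frac14+\zeta$ and $\frac14-\zeta$. Write $R_s(f)=E\rho_\tau(y-f(x))$, and let $\tau\in[\frac14,\frac12]$.

The function $sx$ has norm one, and $R_s(sx)=\tau/2-2\zeta\tau$. For every affine $f=a+bx$, convexity gives
$$R_1(f)+R_{-1}(f)\ge\rho_\tau(-a)+\rho_\tau(1-a)\ge\tau .$$
So the two excess risks sum to at least $4\zeta\tau\ge\zeta$. For every output of the estimator, one of the two signs therefore has excess risk at least $\zeta/2$ on a set of levels of measure at least $1/8$. By (12), the two sample laws are within total variation distance $1/2$. Hence, for one of the signs, this event has probability at least $1/4$ under its own law. ∎

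## C Technical Lemmas

**Lemma C.1 (Jensen's trace inequality).** If $X$ is symmetric and $\|P\|\le1$, then
$$\operatorname{Tr}e^{P^\top XP}\le\operatorname{Tr}e^X+\operatorname{Tr}(I-P^\top P).$$

*Proof.* For a unit vector $v$, apply the scalar Jensen inequality to the spectral measure of $X$ at $Pv$, completed by an atom at zero. This gives
$$e^{v^\top P^\top XPv}\le v^\top P^\top e^XPv+1-\|Pv\|^2.$$
Sum over an orthonormal eigenbasis of $P^\top XP$. ∎

**Lemma C.2.** If $v_1,\dots,v_m$ are independent with $E\|v_i\|^2<\infty$, then
$$E\det\Big(I+\sum_iv_i\otimes v_i\Big)\le\det\Big(I+\sum_iE\,v_i\otimes v_i\Big).$$

*Proof.* Let $A-I$ be positive and trace class, and let $\Sigma=E\,v\otimes v$. Then
$$E\det(A+v\otimes v)=\det(A)\,(1+\operatorname{Tr}A^{-1}\Sigma)\le\det(A+\Sigma).$$
Replace the summands one at a time. ∎

**Lemma C.3 (from Rudi and Rosasco, 2017, Proposition 6).** Let $\hat\Sigma$ be the average of $m$ independent copies of $v\otimes v$, where $\|v\|\le\kappa$, and let $\Sigma=E\,v\otimes v$. Suppose $0<\mu\le\|\Sigma\|$ and $\|(\Sigma+\mu)^{-1/2}v\|^2\le N$ almost surely, with $N\ge1$. Put $t=\log(8\kappa^2/(\mu\delta))$. If $m\ge36Nt$, then with probability at least $1-\delta$,
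$$\|(\Sigma+\mu)^{-1/2}(\Sigma-\hat\Sigma)(\Sigma+\mu)^{-1/2}\|\le3\sqrt{Nt/m}.$$
In particular, $\Sigma+\mu\preceq2(\hat\Sigma+\mu)$. This last inequality is trivial when $\mu>\|\Sigma\|$.

**Lemma C.4 (Rudi and Rosasco, 2017, Proposition 9).** For bounded operators $X$ and $A\succeq0$, and $s\in[0,1]$,
$$\|XA^s\|\le\|X\|^{1-s}\|XA\|^s .$$
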